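\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{\mathrm O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\Oe}{\mathrm O_\eta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tT}{\widetilde T}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
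\newcommand{\law}{\xrightarrow{\ \mathrm{law}\ }}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Spec}{Spec}
\allowdisplaybreaks

\title{Sample outliers in a Haar-rotated covariance model of arbitrary rank:\\ a transition at $p^2\asymp ns$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fluctuations of the outliers of a sample covariance matrix built from $n$ observations with random covariance $\Sigma_p=A_p+O_pB_pO_p^*+\sigma^2I_p$, where $O_p$ is Haar orthogonal or unitary. For fixed ranks, distinct spikes and Gaussian data, Sakuma and Valeau found a transition at $p^2\asymp n$. We remove these three assumptions. The ranks of $A_p$ and $B_p$ may be anything up to $p$, finitely many spikes of the two matrices may coincide or approach each other at any speed, and the data need only a fourth moment. Whenever $p/n$ has a finite limit, an isolated group of sample outliers is described by one explicit small random matrix, the sum of a Haar term and an independent sampling term. For a simple spike of $A_p$ the transition occurs at $p^2\asymp ns$, where $s$ is an effective rank of $B_p$, and the limit is Gaussian on both sides of it once $s\to\infty$. If $s\asymp p$, or if $A_p$ and $B_p$ produce the same outlier, the transition moves to $p\asymp n$, and the classical central limit theorem must be corrected in the proportional regime.
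\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification.} 60B20, 60F05, 46L54, 62H10.\par
\noindent\textbf{Keywords.} Spiked covariance model; Haar matrices; growing rank; subordination; outliers.}

\section{Introduction}

When the population covariance is random, a sample outlier fluctuates for two reasons: the population eigenvalue moves, and the sample misses it. Sakuma and Valeau \cite{SV} compared these effects for a fixed number of distinct, randomly oriented spikes and Gaussian observations. In \cite[Section~5.2]{SV} they leave open both non-Gaussian samples and growing ranks, and they observe that their limit law blows up when two spikes come close. This paper treats the three situations together.

\subsection{The classical spiked covariance model}

In the model of Johnstone \cite{Joh}, the population is a deterministic finite-rank perturbation of $\sigma^2I_p$. If $p/n\to c$, a spike $\theta>\sigma^2\sqrt c$ creates a sample eigenvalue near
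\[
 \phi_c(\theta)=(\sigma^2+\theta)(1+c\sigma^2/\theta),
\]
see \cite{BBP,BaikS}. For a simple spike, the deviation from $\phi_{p/n}(\theta)$ is asymptotically Gaussian and of order $n^{-1/2}$ \cite{Paul,BY08,BY12}.

\subsection{The model and its two sources of randomness}

We consider the population
\begin{equation}\label{e:model}
 \Sigma_p=A_p+O_pB_pO_p^*+\sigma^2I_p .
\end{equation}
In the terminology of \cite{SV}, $A_p$ is a signal of rank $r$ and $O_pB_pO_p^*$ is a batch effect of rank $s$. Let $\beta_1,\dots,\beta_s$ be the nonzero eigenvalues of $B_p$. In the setting of \cite{SV}, the rotation displaces a spike $\alpha$ of $A_p$ by approximately
\begin{equation}\label{e:old}
 \frac1p\sum_{j=1}^s\frac{\alpha\beta_j}{\alpha-\beta_j}|g_j|^2 ,
\end{equation}
with independent standard Gaussian variables $g_j$. This competes with the sampling error when $p^2\asymp n$.

Formula \eqref{e:old} suggests that the Haar fluctuation has size $\sqrt s/p$ for large $s$. It cannot be used as it stands, however. It is the first term of an expansion in the $r\times s$ block of overlaps between the two ranges, and that block is not small when the ranks are comparable to $p$. Both the centering and the variance then change. We therefore expand around the free convolution of the spectral measures of $A_p$ and $B_p$. The main difficulty is to keep all errors below $\sqrt s/p$ throughout the range $1\le s\le p$.

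\subsection{Main results}

Theorem~\ref{t:main} gives the joint law of an isolated group of outliers, to which $A_p$ and $B_p$ may both contribute. Table~\ref{tab} lists some consequences. The first row is the result of \cite{SV}.

\begin{table}[ht]
\centering\small
\caption{The Haar fluctuation at a spike of $A_p$. It dominates the sampling error when $n$ is much larger than the critical size. Here $s_p$ is the effective rank \eqref{e:eff}. In the last two rows, $\delta_p$ is the distance to one spike of $B_p$.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Configuration & Size & Critical $n$ & Law, up to scale\\
\midrule
fixed ranks, distinct spikes & $1/p$ & $p^2$ & weighted sum of the $|g_j|^2$\\
$1\ll s_p\ll p$, any $r$ & $\sqrt{s_p}/p$ & $p^2/s_p$ & Gaussian\\
$s_p\asymp p$, any $r$ & $p^{-1/2}$ & $p$ & Gaussian\\
fixed ranks, $p^{-1/2}\ll\delta_p\ll1$ & $1/(p\delta_p)$ & $p^2\delta_p^2$ & $|g|^2$\\
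fixed ranks, $\delta_p=0$ & $p^{-1/2}$ & $p$ & $\pm|g|$\\
\bottomrule
\end{tabular}
\end{table}

The theorem also identifies the effect of non-Gaussian data. The fourth cumulant of the entries changes the sampling variance at a spike of $A_p$, by an explicit amount. It has no effect at a spike of $B_p$.

\subsection{Related work}

\textbf{Sums of Haar-rotated matrices.} For fixed ranks and unitary $O_p$, the population fluctuations were computed by Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS}, whose Section~4 includes repeated eigenvalues. For general ranks, Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} expressed the limits of the outliers and of their eigenvector overlaps through subordination functions. Our centering is a finite-$p$ version of theirs. Gaussian fluctuations of order $p^{-1/2}$ are known when one summand has fixed rank \cite{BGM} or is a GUE matrix \cite{CP}. Related limit theorems for matrix entries are in \cite{BCR}.

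\textbf{Deterministic populations.} The limit theorem of \cite{BY08,BY12} was extended to general population eigenvectors in \cite{JB,ZZPZ}, and to aspect ratios without a limit in \cite{Liu}. For real data, fixed spikes and $c>0$, the covariance of our sampling term is that of Zhang, Zheng, Pan and Zhong \cite[Theorem~2.3]{ZZPZ}. We need a version that also allows $c=0$ and merging spikes, and we prove it in Proposition~\ref{p:sample}.

\textbf{Methods.} Reducing a free sum to $1-ST$, with $S$ and $T$ centered, is an idea of Haagerup \cite{Haa}, developed by Lehner \cite{Leh}. Integration by parts on the group was applied to this model in \cite{PV,Kar}. We exclude stray eigenvalues by the method of Haagerup and Thorbj{\o}rnsen \cite{HT}, with the $1/p$ correction that Schultz \cite{Sch} introduced for real matrices. Gaussian limits are obtained from a differential equation for the characteristic function, as in \cite{LP}.

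\textbf{Our contribution.} To our knowledge, \cite{SV} is the only earlier work that determines the combined Haar and sampling fluctuations in \eqref{e:model}. Theorem~\ref{t:main} contains its Theorems~3.1, 3.4 and~3.5(ii). The main new ingredient is Proposition~\ref{p:pop}, which describes the population outliers at their natural scale for all ranks and for both groups.

\subsection{Organization of the paper}

Section~\ref{s:model} gives the assumptions and the results we quote. The theorem and its corollaries are stated in Section~\ref{s:main}. In Section~\ref{s:proofs} they are deduced from one proposition on the population and one on the sample. Section~\ref{s:disc} lists what is not covered. Appendix~\ref{a:facts} contains two general lemmas, and Appendices~\ref{a:pop} and~\ref{a:sample} prove the two propositions.

\section{Model, notation and preliminaries}\label{s:model}

\subsection{The model}

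Let $\F=\R$ and $\kappa=2$, or $\F=\CC$ and $\kappa=1$. A standard Gaussian variable over $\F$ has $\E|g|^2=1$ and is circular in the complex case. We write $\Tr$ for the trace, $\tr=p^{-1}\Tr$, and $\|\cdot\|$, $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. Limits are taken as $p\to\infty$, with $n=n(p)$. ``With high probability'' means with probability tending to one.

Let $\sigma^2>0$, let $O_p$ be Haar distributed on $O(p)$ or $U(p)$ according to $\F$, and define $\Sigma_p$ by \eqref{e:model}. The sample covariance matrix is
\[
 \widehat\Sigma_p=\tfrac1n\Sigma_p^{1/2}ZZ^*\Sigma_p^{1/2},
\]
where $Z$ is a $p\times n$ matrix over $\F$, independent of $O_p$.

Fix integers $k,l\ge0$ with $m=k+l\ge1$. We follow $k$ eigenvalues $\theta_{p,1},\dots,\theta_{p,k}$ of $A_p$, with orthonormal eigenvectors $a_1,\dots,a_k$, and $l$ eigenvalues $\theta_{p,k+1},\dots,\theta_{p,m}$ of $B_p$, with orthonormal eigenvectors $b_1,\dots,b_l$. Let $A_p^\circ$ and $B_p^\circ$ be obtained by replacing these eigenvalues by zero.

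\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $A_p,B_p$ are deterministic positive semidefinite matrices over $\F$ with bounded norms. Their empirical spectral measures converge weakly to $\mu,\nu$. Moreover $p/n\to c\in[0,\infty)$.
\item[(A2)] The entries of $Z$ are independent copies of a fixed variable $\xi$ with $\E\xi=0$, $\E|\xi|^2=1$ and $\E|\xi|^4<\infty$. If $\F=\CC$, then $\E\xi^2=0$. We put $\kappa_4=\E|\xi|^4-1-\kappa$.
\item[(A3)] There are real numbers $\alpha,\beta$ whose distances to $\Spec A_p^\circ$ and $\Spec B_p^\circ$, respectively, are bounded below, such that $\theta_{p,i}\to\alpha$ for $i\le k$, $\theta_{p,i}\to\beta$ for $i>k$, and
\[
 \int\frac{\mu(dx)}{\alpha-x}=\int\frac{\nu(dx)}{\beta-x}=:\frac1F\neq0 .
\]
\item[(A4)] Put $\rho=\alpha+\beta-F$, $\lambda=\sigma^2+\rho$, and
\[
 u=\int\Bigl(\frac F{\alpha-x}-1\Bigr)^2\mu(dx),\qquad
 v=\int\Bigl(\frac F{\beta-x}-1\Bigr)^2\nu(dx).
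\]
Then
\[
 uv<1\qquad\text{and}\qquad
 d:=1-c\Bigl(1-\frac{2\lambda}F+\frac{\lambda^2}{F^2}\,\frac{(1+u)(1+v)}{1-uv}\Bigr)>0 .
\]
\end{itemize}
\end{ass}

If $l=0$, then $\beta$ is only an auxiliary parameter, and likewise $\alpha$ if $k=0$. The eigenvalues that we do not follow need not be distinct, and need not approach the supports of $\mu$ and $\nu$. The inequalities in (A4) express supercriticality, first for the rotation and then for the sampling. When both ranks are $o(p)$, we have $\mu=\nu=\delta_0$ and
\begin{equation}\label{e:low}
 \alpha=\beta=F=\rho,\qquad u=v=0,\qquad d=1-c\sigma^4/\alpha^2 ,
\end{equation}
so (A4) is the usual condition $\alpha>\sigma^2\sqrt c$.

\subsection{Centering and scales}

Near $\alpha$, the functions $f_{1,p}(y)=1/\tr(y-A_p^\circ)^{-1}$ converge uniformly to an analytic function with value $F$ and derivative $1+u$ at $\alpha$. The same holds for $f_{2,p}(y)=1/\tr(y-B_p^\circ)^{-1}$ at $\beta$, with derivative $1+v$. The limit of $y\mapsto f_{1,p}^{-1}(y)+f_{2,p}^{-1}(y)-y$ thus maps $F$ to $\rho$, with derivative $(1-uv)/((1+u)(1+v))>0$. For large $p$, let $F_p$ be the local inverse of this map and put $\omega_{i,p}=f_{i,p}^{-1}\circ F_p$.

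These are the subordination functions near $\rho$. They are analytic on a fixed disc $\D$ centered at $\rho$, real on $\R$, uniformly convergent, and
\begin{equation}\label{e:sub}
 \tr(\omega_{1,p}-A_p^\circ)^{-1}=\tr(\omega_{2,p}-B_p^\circ)^{-1}=\frac1{F_p},
 \qquad \omega_{1,p}(z)+\omega_{2,p}(z)-F_p(z)=z .
\end{equation}
We shrink $\D$ whenever convenient. By the chain rule,
\begin{equation}\label{e:der}
 \omega_{1,p}'(\rho)\to\frac{1+v}{1-uv}=:\frac1w,\qquad \omega_{2,p}'(\rho)\to\frac{1+u}{1-uv}.
\end{equation}
Define $\rho_{p,i}\to\rho$ by $\omega_{1,p}(\rho_{p,i})=\theta_{p,i}$ for $i\le k$ and $\omega_{2,p}(\rho_{p,i})=\theta_{p,i}$ for $i>k$. Set
\[
 \varphi_p(z)=(\sigma^2+z)\Bigl(1-\frac pn+\frac pn\,\frac{\sigma^2+z}{F_p(z)}\Bigr).
\]
Its limit $\varphi$ satisfies $\varphi'(\rho)=d$.

The \emph{effective ranks} are
\begin{equation}\label{e:eff}
 r_p=\|A_p^\circ-(\tr A_p^\circ)I\|_\HS^2,\qquad s_p=\|B_p^\circ-(\tr B_p^\circ)I\|_\HS^2 .
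\end{equation}
If $B_p^\circ$ has rank $s$ with $\limsup s/p<1$, and its nonzero eigenvalues are bounded below, then $s_p\asymp s$. Also, $v=0$ if and only if $s_p=o(p)$, and similarly for $u$ and $r_p$. By \eqref{e:sub}, the matrices
\[
 S(z)=F_p(z)(\omega_{1,p}(z)-A_p^\circ)^{-1}-I,\qquad T(z)=F_p(z)(\omega_{2,p}(z)-B_p^\circ)^{-1}-I
\]
have trace zero. Their norms are bounded and, uniformly on $\D$,
\begin{equation}\label{e:HS}
 \|S(z)\|_\HS^2\asymp r_p,\qquad \|T(z)\|_\HS^2\asymp s_p .
\end{equation}
Indeed, numbers $t_1,\dots,t_p$ with sum zero satisfy $\sum|t_i|^2=\frac1{2p}\sum_{i,j}|t_i-t_j|^2$, and $x\mapsto F_p/(\omega_{i,p}-x)$ is uniformly bi-Lipschitz on the relevant spectrum. Finally, put
\[
 \varepsilon_{ij}=\begin{cases}\sqrt{1+s_p}/p,& i,j\le k,\\ \sqrt{1+r_p}/p,& i,j>k,\\ p^{-1/2},&\text{otherwise.}\end{cases}
\]

\subsection{Known results}

\textbf{(F1) Poincar\'e inequality} \cite[Chapter~5]{Mec}. If $O$ is Haar on $SO(p)$ or $U(p)$ and $f$ is smooth, then $\Var f(O)\le Cp^{-1}\E|\nabla f|^2$, for the Hilbert--Schmidt metric. Applying this to $|f-\E f|^2$ gives $\|f-\E f\|_{L^4}\le Cp^{-1/2}\sup|\nabla f|$.

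\textbf{(F2) Weingarten bound} \cite{CS}. Fix $q$, and let $M_1,\dots,M_q,M_1',\dots,M_q'$ be deterministic matrices, symmetric if $\F=\R$. Consider a product of traces of alternating words in which each $M_i$ and each $O_pM_i'O_p^*$ occurs once. Its expectation is at most
$Cp^{-q}\max_\pi|\Tr_\pi(M)|\max_\pi|\Tr_\pi(M')|$
in modulus. Here $\Tr_\pi$ is the product of the traces along the cycles of a permutation $\pi$. This is the Weingarten formula, together with the fact that its coefficients are $\mathrm O(p^{-q})$.

\textbf{(F3) Asymptotic freeness} \cite{Voi,CS}. The normalized trace of a polynomial in $A_p^\circ$ and $O_pB_p^\circ O_p^*$ converges, in mean and in probability, to the trace of that polynomial in free variables $\mathsf a,\mathsf b$ with laws $\mu,\nu$.

\textbf{(F4) No sample eigenvalues in a gap.} Let $\Sigma_0\ge0$ be deterministic, with bounded norm and convergent spectral measure, and put
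\begin{equation}\label{e:psi}
 \psi_p(y)=y+\frac yn\Tr\Sigma_0(y-\Sigma_0)^{-1},\qquad\psi=\lim\psi_p .
\end{equation}
Suppose that $\lambda>0$ stays at distance at least $\delta>0$ from $\Spec\Sigma_0$ and that $\psi'(\lambda)>0$. Then, with high probability, $n^{-1}Z^*\Sigma_0Z$ has no eigenvalue in a neighborhood of $\psi(\lambda)$ that depends only on $\psi,\lambda,\delta$. Note that $\psi(\lambda)\ge\lambda\psi'(\lambda)>0$. For $c>0$ the statement is \cite[Theorem~1.1]{BS98}, combined with the description of the support in \cite{SC}. For $c=0$ it follows from $\|n^{-1}ZZ^*-I\|\to0$, which is obtained from the Bai--Yin theorem \cite[Chapter~5]{BS10} by adding rows to $Z$.

\textbf{(F5) Coupling.} Suppose that two tight sequences of random vectors of fixed dimension have characteristic functions whose difference tends to zero. Then their Prokhorov distance tends to zero. By Strassen's theorem \cite[Section~11.6]{Dud}, on an extension of the space carrying the first sequence, the second can be realized within $\oP(1)$ of it.

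\section{Main results}\label{s:main}

\subsection{The general theorem}

We first define the Haar term. Let $\Gamma_0,\Gamma_1,\Gamma_2$ be independent matrices of sizes $k\times l$, $p\times k$ and $p\times l$, with independent standard Gaussian entries over $\F$. Put
\begin{equation}\label{e:W}
 Y_p^{\mathrm g}=\begin{pmatrix}p^{-1}\Gamma_1^*T(\rho)\Gamma_1&p^{-1/2}\Gamma_0\\ p^{-1/2}\Gamma_0^*&p^{-1}\Gamma_2^*S(\rho)\Gamma_2\end{pmatrix},
 \qquad W_p=F\sqrt{1-uv}\;\mathsf D\,Y_p^{\mathrm g}\,\mathsf D,
\end{equation}
where $\mathsf D=(1+v)^{-1/2}I_k\oplus(1+u)^{-1/2}I_l$. By \eqref{e:HS}, $(W_p)_{ij}=\OP(\varepsilon_{ij})$.

For the sampling term, let $P=(a_1,\dots,a_k,0,\dots,0)$, a $p\times m$ matrix. Let $N_p$ be the centered Gaussian Hermitian $m\times m$ matrix over $\F$ such that, for every Hermitian $Q$ over $\F$,
\begin{equation}\label{e:N}
 \Var\Tr(QN_p)=\lambda^2\Bigl(\kappa d\,\Tr Q^2+\kappa_4d^2w^2\sum_{q=1}^p(PQP^*)_{qq}^2\Bigr).
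\end{equation}
The right side is nonnegative because $\kappa_4\ge-\kappa$ and $0<d,w\le1$.

\begin{thm}[Arbitrary ranks, multiplicities and entries]\label{t:main}
Under Assumption~\ref{ass}, every sufficiently small open interval around $\varphi(\rho)$ contains exactly $m$ eigenvalues of $\widehat\Sigma_p$, with high probability. One can realize $\widehat\Sigma_p$, $W_p$ and $N_p$ on one probability space, with $W_p$ independent of $N_p$, so that with high probability these $m$ numbers are the eigenvalues of
\begin{equation}\label{e:main}
 \diag\bigl(\varphi_p(\rho_{p,1}),\dots,\varphi_p(\rho_{p,m})\bigr)+d\,W_p+n^{-1/2}N_p+\cE_p ,
\end{equation}
where $\cE_p$ is Hermitian and
\[
 (\cE_p)_{ij}=\oP\bigl(\varepsilon_{ij}+n^{-1/2}\bigr)+\mathbf 1_{\{kl>0\}}\OP(1/p).
\]
\end{thm}

No limit is assumed for $p^2/n$, and there is no condition on the differences between the $\theta_{p,i}$ beyond (A3). The last error term is present only when both matrices contribute spikes, in which case $W_p$ has entries of order $p^{-1/2}$.

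\subsection{A simple spike: the transition at $p^2\asymp ns$}

Let $k=1$ and $l=0$, and write $\widehat\lambda_p$ for the outlier. The variances of $dW_p$ and $N_p$ are
\[
 \mathcal H_p=\kappa d^2F^2\frac{1-uv}{(1+v)^2}\,\frac{\Tr T(\rho)^2}{p^2}\asymp\frac{s_p}{p^2},
 \qquad
 \mathcal V_p=\lambda^2d\bigl(\kappa+\kappa_4dw^2\|a_1\|_4^4\bigr).
\]
For a simple spike of $B_p$, exchange $(u,S,r_p)$ with $(v,T,s_p)$ and delete the $\kappa_4$ term.

\begin{cor}[Growing rank]\label{c:grow}
Suppose that $k=1$, $l=0$, $s_p\to\infty$ and $\E|\xi|^4>1$. Then
\[
 \frac{\widehat\lambda_p-\varphi_p(\rho_{p,1})}{\sqrt{\mathcal H_p+\mathcal V_p/n}}\law\mathcal N(0,1),
 \qquad\text{and}\qquad \frac{\mathcal V_p/n}{\mathcal H_p}\asymp\frac{p^2}{ns_p}.
\]
\end{cor}

For ranks of smaller order than $p$, the centering can be expanded.

\begin{cor}[Ranks $o(p)$]\label{c:low}
Suppose that $k=1$, $l=0$ and $\theta_{p,1}=\alpha$. Let $A_p,B_p$ have ranks $r,s\ge1$ with $r+s=o(p)$, and let $\beta_1,\dots,\beta_s$ be the nonzero eigenvalues of $B_p$. Then, for a suitable coupling,
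\begin{align*}
 \widehat\lambda_p={}&\phi_{p/n}(\alpha)+\frac1p\sum_{j=1}^s\frac{\alpha\beta_j}{\alpha-\beta_j}|g_j|^2+\sqrt{\frac{\mathcal V_p}n}\,g_0\\
 &+\oP\Bigl(\frac{\sqrt s}p+\frac1{\sqrt n}\Bigr)+\OP\Bigl(\frac{s(r+s)}{p^2}+\frac{r+s}n\Bigr),
\end{align*}
where $g_0\sim\mathcal N(0,1)$ and the standard Gaussian variables $g_1,\dots,g_s$ over $\F$ are independent.
\end{cor}

For fixed ranks and $\kappa_4=0$, this corollary and its counterpart for $B_p$ give the limit laws of \cite{SV} in all four regimes. The last error remains negligible as long as $(r+s)\sqrt s=o(p)$ and $r+s=o(\sqrt n)$.

\subsection{Colliding spikes}

\begin{cor}[A signal spike meets a batch spike]\label{c:coll}
Let the ranks be bounded, let $k=l=1$, and suppose that $\delta_p=\theta_{p,1}-\theta_{p,2}\ge0$. Write $\widehat\lambda_p^+\ge\widehat\lambda_p^-$ for the two outliers, and let $g$ be standard Gaussian over $\F$ and independent of $N_p$.
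\begin{itemize}
\item[(i)] If $\sqrt p\,\delta_p\to\delta<\infty$ and $N_p$ converges in law to $N$, taken independent of $g$, then the pair $\sqrt p\,(\widehat\lambda_p^\pm-\phi_{p/n}(\theta_{p,2}))$ converges in law to the ordered eigenvalues of
\[
 d\begin{pmatrix}\delta&\alpha g\\ \alpha\bar g&0\end{pmatrix}+\sqrt c\,N .
\]
\item[(ii)] If $\sqrt p\,\delta_p\to\infty$, then, for a suitable coupling,
\[
 \widehat\lambda_p^+=\phi_{p/n}(\theta_{p,1})+\frac{\alpha^2|g|^2}{p\delta_p}+\frac{(N_p)_{11}}{\sqrt n}+\oP\Bigl(\frac1{p\delta_p}+\frac1{\sqrt n}\Bigr).
\]
\end{itemize}
\end{cor}

For Gaussian data, $N$ is a multiple of a GOE or GUE matrix. Part (i) shows that the rotation can be visible in the proportional regime even when $A_p$ and $B_p$ have rank one.

\subsection{An example: two projections of rank $p/2$}

Let $A_p^\circ$ and $B_p$ be projections of rank $\lfloor p/2\rfloor$, and give $A_p$ one spike $\alpha=2$. Take $\sigma^2=4/3$ and Gaussian data. Then $\beta=2$, $F=4/3$, $u=v=1/9$, $\lambda=4$ and $d=1-25c/4$. For $0\le c<4/25$, Corollary~\ref{c:grow} gives
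\[
 \sqrt p\,\bigl(\widehat\lambda_p-\varphi_p(\rho_{p,1})\bigr)\law\mathcal N\Bigl(0,\ \kappa\bigl(\tfrac{64}{405}d^2+16cd\bigr)\Bigr).
\]
A deterministic population with the same limiting bulk and spike would give only the second term of the variance.

\section{Proofs}\label{s:proofs}

We first describe the population outliers together with their eigenspace. We then apply a sampling result conditionally on $O_p$.

\subsection{The population and the sample}

\begin{prop}[Population outliers]\label{p:pop}
Let $H=A_p+O_pB_pO_p^*$. Under Assumption~\ref{ass}, with high probability $H$ has exactly $m$ eigenvalues in a small fixed neighborhood of $\rho$. Their spectral subspace has an orthonormal basis over $\F$, written as a $p\times m$ matrix $V$, with the following properties.
\begin{itemize}
\item[(i)] For a suitable coupling of $O_p$ and $W_p$,
\[
 (V^*HV)_{ij}=\rho_{p,i}\delta_{ij}+(W_p)_{ij}+\oP(\varepsilon_{ij})+\mathbf 1_{\{kl>0\}}\OP(1/p).
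\]
\item[(ii)] The $\ell^4$ norm of each column of $V-\sqrt w\,P$ is $\oP(1)$.
\item[(iii)] $\Tr[(I-VV^*)(z-H)^{-1}]=p/F_p(z)+\OP(1)$, uniformly on a disc around $\rho$.
\end{itemize}
\end{prop}

\begin{prop}[Sampling from a deterministic population]\label{p:sample}
Assume \textup{(A2)} and $p/n\to c<\infty$. Let $\Sigma\ge0$ be deterministic over $\F$, with bounded norm and convergent spectral measure. Suppose that $\Sigma$ has exactly $m$ eigenvalues in a fixed neighborhood of $\lambda>0$, all tending to $\lambda$. Let $V$ be any orthonormal basis over $\F$ of their spectral subspace. Define $\psi_p$ by \eqref{e:psi} with $\Sigma_0=\Sigma(I-VV^*)$, and suppose that $d=\psi'(\lambda)>0$.

Then, with high probability, $n^{-1}\Sigma^{1/2}ZZ^*\Sigma^{1/2}$ has exactly $m$ eigenvalues in a small fixed neighborhood of $\psi(\lambda)$. They are the eigenvalues of $\psi_p(V^*\Sigma V)+n^{-1/2}N_p'$, where $N_p'$ is a tight Hermitian matrix over $\F$ and, for each Hermitian $Q$ over $\F$,
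\begin{equation}\label{e:cf}
 \E e^{\ii\Tr QN_p'}=\exp\Bigl(-\frac{\lambda^2}2\Bigl[\kappa d\Tr Q^2+\kappa_4d^2\sum_q(VQV^*)_{qq}^2\Bigr]\Bigr)+o(1).
\end{equation}
\end{prop}

The proofs are in Appendices~\ref{a:pop} and~\ref{a:sample}.

\subsection{Proof of Theorem~\ref{t:main}}

Take $V$ and $W_p$ from Proposition~\ref{p:pop}, with $(O_p,W_p)$ independent of $Z$. Since $H\ge0$ has eigenvalues tending to $\rho$, we have $\lambda\ge\sigma^2>0$.

\medskip\noindent\textbf{Step 1: the random centering.}
Define $\psi_p$ from $\Sigma_0=\Sigma_p(I-VV^*)$. We have $\psi_p(y)=y(1-\frac pn+\frac yn\Tr(y-\Sigma_0)^{-1})$. Part (iii) therefore gives
\begin{equation}\label{e:center}
 \psi_p(\sigma^2+z)=\varphi_p(z)+\OP(1/n)
\end{equation}
uniformly near $\rho$. In particular $\psi_p'(\lambda)\to d$ in probability.

Write $V^*HV=\Lambda+M$ with $\Lambda=\diag(\rho_{p,i})$. Expanding the resolvent in Cauchy's formula gives
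\[
 \varphi_p(\Lambda+M)_{ij}=\varphi_p(\rho_{p,i})\delta_{ij}+\varphi_p[\rho_{p,i},\rho_{p,j}]M_{ij}+\mathrm O(\|M\|^2),
\]
where the divided differences $\varphi_p[\cdot,\cdot]$ tend to $d$. We always have $\|M\|^2=\OP(1/p)$. If $kl=0$, all the $\varepsilon_{ij}$ are equal and $\|M\|^2=\oP(\varepsilon_{ij})$. By (i) and \eqref{e:center}, it follows that $\psi_p(V^*\Sigma_pV)=\varphi_p(\Lambda)+dW_p$, up to an error of the size allowed for $\cE_p$.

\medskip\noindent\textbf{Step 2: conditioning.}
By (F3) and Proposition~\ref{p:pop}, every subsequence has a further subsequence along which $\Sigma_p$ almost surely satisfies the hypotheses of Proposition~\ref{p:sample}. The gap and the limit $\psi$ are deterministic, and hence so is the neighborhood given by (F4). The conclusions of that proposition thus hold conditionally on $(O_p,W_p)$, with errors tending to zero in probability. This gives the number of outliers. It also gives \eqref{e:main} with $N_p'$ in place of $N_p$.

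\medskip\noindent\textbf{Step 3: independence.}
By (ii) and H\"older's inequality,
\[
 \sum_q(VQV^*)_{qq}^2=w^2\sum_q(PQP^*)_{qq}^2+\oP(1).
\]
So the conditional characteristic function of $N_p'$ differs by $\oP(1)$ from the characteristic function of $N_p$. Let $\widetilde W_p=((W_p)_{ij}/\varepsilon_{ij})$, which is tight. The characteristic function of $(\widetilde W_p,N_p')$ then differs by $o(1)$ from that of an independent pair $(\widetilde W_p,N_p)$. Apply (F5), and absorb the differences into $\cE_p$.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:grow}]
Let $t_j$ be the eigenvalues of $T(\rho)$. Since $\sum t_j=0$, the variable $W_p$ is a multiple of $\sum_jt_j(|g_j|^2-1)$. The $t_j$ are bounded and $\sum t_j^2\asymp s_p\to\infty$, so Lindeberg's theorem applies. Moreover $\mathcal V_p\asymp1$, because $\kappa+\kappa_4>0$. Hence $\cE_p$ is negligible.
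\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:low}]
By \eqref{e:sub},
\[
 \omega_{2,p}-F_p=F_p\tr B_p^\circ(\omega_{2,p}-B_p^\circ)^{-1}=\mathrm O(s/p),
\]
and similarly $\omega_{1,p}-F_p=\mathrm O(r/p)$. Thus $\omega_{1,p}$, $\omega_{2,p}$ and $F_p$ all equal $z+\mathrm O((r+s)/p)$. Consequently
\[
 \varphi_p=\phi_{p/n}+\mathrm O\Bigl(\frac{r+s}n\Bigr),\qquad
 \rho_{p,1}=\alpha+\frac1p\sum_{j\le s}\frac{\alpha\beta_j}{\alpha-\beta_j}+\mathrm O\Bigl(\frac{s(r+s)}{p^2}\Bigr).
\]
Also $t_j=\beta_j/(\alpha-\beta_j)+o(1)$ uniformly for $j\le s$, while $t_j=\mathrm O(s/p)$ for $j>s$. A variance computation gives
\[
 W_p=\frac1p\sum_{j\le s}\frac{\alpha\beta_j}{\alpha-\beta_j}(|g_j|^2-1)+\oP(\sqrt s/p).
\]
Insert these expressions in \eqref{e:main}. The factors $d$ and $\phi_{p/n}'$ are $1+\mathrm O(p/n)$, so replacing them by $1$ costs $\OP(s/n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:coll}]
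By \eqref{e:low}, $\delta_p\to0$. As in the previous proof, $\varphi_p(\rho_{p,i})=\phi_{p/n}(\theta_{p,i})+\mathrm O(1/p)$. The diagonal of $W_p$ is $\OP(1/p)$, and $(W_p)_{12}=\alpha g/\sqrt p$. This proves (i).

For (ii), call the matrix \eqref{e:main} $M$. Then $M_{11}-M_{22}=d\delta_p(1+\oP(1))$ and $M_{12}=\OP(p^{-1/2})=\oP(\delta_p)$. Its larger eigenvalue is therefore $M_{11}+(1+\oP(1))|M_{12}|^2/(d\delta_p)$. If $c=0$, then $d=1$ and $\sqrt p\,M_{12}=\alpha g+\oP(1)$. If $c>0$, then $1/(p\delta_p)=o(n^{-1/2})$. In both cases the claim follows.
\end{proof}

\section{Discussion}\label{s:disc}

\subsection{Consequences for estimation}

The threshold $n\asymp p^2$ is specific to a batch effect of bounded effective rank whose spikes stay away from the signal. With $s$ batch directions of comparable strengths, the fluctuation of a simple outlier stops decreasing in order once $n$ exceeds $p^2/s$. When $s\asymp p$, it is never of smaller order than $p^{-1/2}$, whatever the sample size.

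\subsection{Limits and open questions}

The group of spikes that we follow has bounded size and is separated from the rest by a fixed gap. We do not treat a spike inside a cloud of spikes with vanishing spacings, the critical cases $uv=1$ and $d=0$, or the exceptional points at which the integrals in (A3) vanish. When $kl>0$ and $k\ne l$, the off-diagonal block of $W_p$ leaves $|k-l|$ eigenvalues unmoved. For bounded ranks the error $\OP(1/p)$ may then hide their finer fluctuations.

\appendix
\section{Two general lemmas}\label{a:facts}

For nonreal $z$ in a fixed disc, put $\eta=|\Im z|$. We write $\Oe(a)$ for a quantity bounded by $C\eta^{-C}a$, with $C$ independent of $p$ and $z$.

We use the following criterion twice. Suppose that real variables $\Phi_p$ are bounded in $L^1$ and that, for every real $t$,
\begin{equation}\label{e:stein}
 \E[\Phi_pe^{\ii t\Phi_p}]=\ii t\varsigma\,\E e^{\ii t\Phi_p}+o(1).
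\end{equation}
Integrating this differential equation shows that $\Phi_p\law\mathcal N(0,\varsigma)$.

\begin{lem}[From nonreal to real points]\label{l:real}
Let $\D$ be a disc centered at $x\in\R$. Let $f_p$ be random analytic functions on $\D\setminus\R$, with values in finite-dimensional normed spaces. Suppose that $\E\|f_p(z)\|=\Oe(1)$ and that, with high probability, $f_p$ extends analytically to $\D$. Then $f_p$ and $f_p'$ are $\OP(1)$ uniformly on every smaller concentric disc.

If in addition $f_p$ is scalar and $\frac12(f_p(x+\ii\eta)+f_p(x-\ii\eta))\law\mathcal N(0,\varsigma_\eta)$ for each small $\eta$, where $\varsigma_\eta\to\varsigma\ge0$ as $\eta\to0$, then $f_p(x)\law\mathcal N(0,\varsigma)$.
\end{lem}

\begin{proof}
Take a circle in $\D$ centered at $x$, and let $x_\pm$ be its real points. On this circle, $|(z-x_-)(z-x_+)|$ is a constant multiple of $\eta$. For a large integer $j$, the integral of $\|(z-x_-)^j(z-x_+)^jf_p(z)\|$ over the circle therefore has bounded expectation. Cauchy's formula gives the first assertion. The average in the second assertion then differs from $f_p(x)$ by $\eta\,\OP(1)$, uniformly in $\eta$. Let $p\to\infty$ and then $\eta\to0$.
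\end{proof}

\begin{lem}[Reduction to an $m\times m$ matrix]\label{l:red}
Let $H=H^\circ+U\Theta U^*$ be random Hermitian matrices over $\F$, where $\|U\|=\OP(1)$ and $\Theta=\diag(\theta_1,\dots,\theta_m)$. Suppose that, with high probability, $H^\circ$ has no eigenvalue in a disc $\D$ centered at $x\in\R$. Put $G(z)=(z-H^\circ)^{-1}$.

Let $\omega=\diag(\omega^{(1)},\dots,\omega^{(m)})$ consist of deterministic analytic functions, real on $\R$. Assume that they converge uniformly on $\D$ to functions bounded away from zero, with derivatives $\Omega_i>0$ at $x$. Assume also that $\omega^{(i)}(x_i)=\theta_i$ for real $x_i\to x$, and that
\begin{equation}\label{e:redhyp}
 U^*GU=\omega^{-1}+\omega^{-1}\cY\omega^{-1},\qquad\sup_\D|\cY_{ij}|=\OP(\epsilon_{ij}),
\end{equation}
where $\epsilon_{ij}=\epsilon_{ji}$ and $\epsilon=\max\epsilon_{ij}\to0$.

Then, with high probability, $H$ has exactly $m$ eigenvalues in a small fixed interval around $x$. Their spectral subspace has an orthonormal basis $V$ with
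\begin{gather*}
 \|Ve_i-\theta_i\Omega_i^{-1/2}G(x_i)Ue_i\|=\oP(1),\\
 (V^*HV)_{ij}=x_i\delta_{ij}+(\Omega_i\Omega_j)^{-1/2}\cY_{ij}(x)+\oP(\epsilon_{ij})+\OP(\epsilon^2).
\end{gather*}
\end{lem}

\begin{proof}
\textbf{Step 1: approximate eigenvectors.}
Put $c_i=(\omega^{(i)})'(x_i)^{-1/2}$ and $\Lambda=\diag(x_i)$. Let $V_0$ have columns $\theta_ic_iG(x_i)Ue_i$. The matrix $-U^*G(x_i)G(x_j)U$ is a divided difference of $U^*GU$, so \eqref{e:redhyp} and Cauchy's estimates give $V_0^*V_0=I+\OP(\epsilon)$. Also $V_0^*U=\diag(c_i)+\OP(\epsilon)$.

Let $\cE=HV_0-V_0\Lambda$. Since $(H-z)G(z)U=U(\Theta U^*G(z)U-I)$, we have
\[
 \cE e_j=c_jU\Theta\,\omega(x_j)^{-1}\cY(x_j)e_j .
\]
Hence $\|\cE\|=\OP(\epsilon)$ and, using Cauchy's estimates again,
\begin{equation}\label{e:resid}
 (V_0^*\cE)_{ij}=(\Omega_i\Omega_j)^{-1/2}\cY_{ij}(x)+\oP(\epsilon_{ij})+\OP(\epsilon^2).
\end{equation}

\noindent\textbf{Step 2: the number of eigenvalues.}
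Let $\Pi$ be the spectral projection of $H$ on $[x-\delta,x+\delta]\subset\D$. If its rank exceeded $m$, its range would contain a unit vector $y$ with $U^*y=0$. Then $\|(H^\circ-x)y\|\le\delta$, which is impossible. On the other hand, $V_1=\Pi V_0$ satisfies $\|V_1-V_0\|=\mathrm O(\|\cE\|)$. Thus $M=V_1^*V_1=I+\OP(\epsilon)$, and $\Pi$ has rank $m$.

\noindent\textbf{Step 3: orthonormalization.}
Set $V=V_1M^{-1/2}$ and $E=V_1^*\cE=V_0^*\cE+\OP(\epsilon^2)$. The matrix $V_1^*HV_1=M\Lambda+E$ is Hermitian, so $[M,\Lambda]=E^*-E$. The power series of $M^{1/2}$ around $I$ gives $[M^{1/2},\Lambda]=\frac12(E^*-E)+\OP(\epsilon^2)$. Therefore
\[
 V^*HV=\Lambda+[M^{1/2},\Lambda]M^{-1/2}+M^{-1/2}EM^{-1/2}=\Lambda+\tfrac12(E+E^*)+\OP(\epsilon^2).
\]
Since $\cY(x)$ is Hermitian, \eqref{e:resid} finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{p:pop}}\label{a:pop}

Write $O=O_p$, $H^\circ=A_p^\circ+OB_p^\circ O^*$, $G=(z-H^\circ)^{-1}$ and $\tT=OTO^*$. The quantities to be studied depend on $O$ only through $OB_p^\circ O^*$ and the $Ob_j$. These are unchanged if $O$ is multiplied on the right by the reflection in an eigenvector of $B_p$ orthogonal to the $b_j$. In the real case we may thus use $SO(p)$ or $O(p)$, as convenient.

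\medskip\noindent\textbf{Step 1: a linearization.}
On $\CC^p\oplus\CC^p$, set
\[
 \cO=\begin{pmatrix}0&O\\O^*&0\end{pmatrix},\qquad\cS=S\oplus T,\qquad\cD=I+\cS,\qquad\cU=(I\ \ O).
\]
By \eqref{e:sub}, $z-H^\circ=F_p(\cU\cD^{-1}\cU^*-I)$. Also $\cO-\cS=\cU^*\cU-\cD$. Woodbury's identity shows that $\cG=(\cO-\cS)^{-1}$ exists whenever $G$ does, and
\begin{equation}\label{e:wood}
 F_p\,\cU^*G\,\cU=\cD+\cD\cG\cD .
\end{equation}
In particular $\|\cG\|=\Oe(1)$. We have $\cG(\bar z)=\cG(z)^*$, and $\cG$ is symmetric if $\F=\R$. In blocks,
\[
 \cG=\begin{pmatrix}K&R^\sharp O\\O^*R&O^*LO\end{pmatrix},\qquad
 \begin{aligned}R&=(I-S\tT)^{-1},&K&=\tT R=R^\sharp\tT,\\ R^\sharp&=(I-\tT S)^{-1},&L&=RS=SR^\sharp.\end{aligned}
\]
Note that $R=I+SK$ and $R^\sharp=I+KS$. Exchanging $(S,O)$ with $(T,O^*)$ exchanges the two blocks. We call this the mirror symmetry.

Let $\mathbf a=(a_1,\dots,a_k)$, $\mathbf b=(b_1,\dots,b_l)$, $J=\mathbf a\oplus\mathbf b$ and $U=\cU J$. Then $H=H^\circ+U\diag(\theta_{p,i})U^*$. With $\omega=\omega_{1,p}I_k\oplus\omega_{2,p}I_l$, we have $\cD J=F_pJ\omega^{-1}$. So \eqref{e:wood} gives
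\begin{equation}\label{e:UGU}
 U^*GU=\omega^{-1}+F_p\,\omega^{-1}Y\omega^{-1},\qquad Y=J^*\cG J .
\end{equation}

\medskip\noindent\textbf{Step 2: the free limit.}
Define centered elements $\mathsf S(z),\mathsf T(z)$ from the free pair $\mathsf a,\mathsf b$ and the limits of $F_p,\omega_{1,p},\omega_{2,p}$. Write $\tr$ and $\|\cdot\|_2$ for the free trace and its $L^2$ norm. At $\rho$ we have $\|\mathsf S\|_2^2=u$ and $\|\mathsf T\|_2^2=v$, so we may assume $\sup_\D\|\mathsf S\|_2\|\mathsf T\|_2<1$.

By freeness, distinct alternating words in $\mathsf S,\mathsf T$ are orthogonal, and the $L^2$ norm of such a word is the product of the $L^2$ norms of its letters. Hence
\begin{equation}\label{e:series}
 \mathsf R=\sum_{j\ge0}(\mathsf{ST})^j,\qquad\mathsf R^\sharp=\sum_{j\ge0}(\mathsf{TS})^j,\qquad\mathsf K=\mathsf{TR},\qquad\mathsf L=\mathsf{RS}
\end{equation}
are analytic $L^2$-valued functions on the whole of $\D$. They satisfy $\tr\mathsf R=1$ and $\tr\mathsf K=\tr\mathsf L=0$.

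We have $R=F_p^{-1}(\omega_{2,p}-OB_p^\circ O^*)G(\omega_{1,p}-A_p^\circ)$. For nonreal $z$, the same formula inverts $1-\mathsf{ST}$, and this inverse equals $\mathsf R$ because $\|(\mathsf{ST})^j\|_2\to0$. By (F3) and polynomial approximation, normalized traces of products of $S,\tT,R,R^\sharp$ at fixed nonreal points converge to their free counterparts.

\medskip\noindent\textbf{Step 3: integration by parts.}
In each of the two blocks, take the matrices $e_ie_j^\top-e_je_i^\top$, $i<j$, if $\F=\R$, and an orthonormal basis of the anti-Hermitian matrices if $\F=\CC$. Sums over $X$ run over both families. Let $\Pi_1,\Pi_2$ be the block projections, and put $\tr_iM=p^{-1}\Tr\Pi_iM$. A direct computation gives
\begin{equation}\label{e:cas}
\begin{aligned}
 \frac1p\sum_XXMX&=\sum_i\Bigl(-(\tr_iM)\Pi_i+\frac{\kappa-1}p\Pi_iM^\top\Pi_i\Bigr),\\
 \sum_X\Tr(XM)X&=\sum_i\Pi_i\bigl(-M+(\kappa-1)M^\top\bigr)\Pi_i .
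\end{aligned}
\end{equation}
Let $\partial_X$ be the derivative along $\cO\mapsto e^{tX}\cO e^{-tX}$. Haar invariance gives $\E\,\partial_Xf=0$, and
\begin{equation}\label{e:dG}
 \partial_X\cG=\cG\cO X\cG-\cG X\cO\cG .
\end{equation}
Let $M$ be a fixed product of factors $\cG(z)$, $\cG(\bar z)$, $\cO$ and bounded deterministic matrices, and let $y,y'$ be deterministic unit vectors. By (F1) and \eqref{e:dG},
\begin{equation}\label{e:conc}
 \|y^*(M-\E M)y'\|_{L^4}=\Oe(p^{-1/2}),\qquad\|\tr_i(M-\E M)\|_{L^4}=\Oe(p^{-1}).
\end{equation}
From \eqref{e:cas} and \eqref{e:dG},
\begin{equation}\label{e:SD}
 \frac1p\sum_XX\partial_X\cG=\sum_i\Pi_i\Bigl[(\tr_i\cG)\cO\cG-\tr_i(\cG\cO)\cG+\frac{\kappa-1}p(\cO\cG\Pi_i\cG-\cG\Pi_i\cO\cG)\Bigr].
\end{equation}
Here $\tr_1\cG=\tr K$, $\tr_2\cG=\tr L$ and $\tr_i(\cG\cO)=\tr R$.

\medskip\noindent\textbf{Step 4: traces, and absence of eigenvalues of $H^\circ$.}
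Put $h_0=\E\tr R-1$, $h_1=\E\tr K$, $h_2=\E\tr L$ and $|h|=\max|h_i|$. Take the expectation of the upper left block of \eqref{e:SD}. By \eqref{e:conc}, in operator norm,
\begin{equation}\label{e:EK}
 (1+h_0)\E K-h_1\E R=\frac{\kappa-1}p\E[R,K]+\Oe(p^{-3/2}).
\end{equation}
Multiply by $S$ and by $S^2$ and take traces, using $SK=R-I$ and $\tr S=0$. Adding the mirror image of the second equation, we obtain, up to errors $\Oe(p^{-3/2})$,
\begin{equation}\label{e:sys}
\begin{aligned}
 (1+h_0)h_0-h_1h_2&=\tfrac{\kappa-1}p\E\tr S[R,K],\\
 (1+h_0)h_2-h_1\bigl(\tr S^2+\E\tr S^3K\bigr)&=\tfrac{\kappa-1}p\E\tr S^2[R,K],\\
 (1+h_0)h_1-h_2\bigl(\tr T^2+\E\tr\tT^3L\bigr)&=\tfrac{\kappa-1}p\E\tr\tT^2[R^\sharp,L].
\end{aligned}
\end{equation}

Suppose that $|h|\le h_*$, a small constant. Substituting $\E R=I+S\E K$ in \eqref{e:EK} gives $\|\E K\|\le2|h|+\Oe(1/p)$. The same bound holds for $\E O^*LO$. Since $|\tr S^2\tr T^2|$ stays below a constant less than one, the linear part of \eqref{e:sys} has a bounded inverse. Thus $|h|\le C|h|^2+\Oe(1/p)$, and for small $h_*$ this yields
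\begin{equation}\label{e:h}
 |h|=\Oe(1/p).
\end{equation}

We now remove the hypothesis $|h|\le h_*$. At a fixed nonreal point, $h\to0$ by Step~2. For a small $\epsilon>0$, the bound \eqref{e:h} is below $h_*/2$ on $\D\cap\{\eta\ge p^{-\epsilon}\}$. By continuity, \eqref{e:h} holds on both connected components of that set. For $\eta<p^{-\epsilon}$ it follows from $|h|=\Oe(1)$, after increasing the power of $\eta$.

Multiply \eqref{e:sys} by $p$ and use Step~2. At each nonreal $z$, the vector $ph$ converges to the solution $\mathsf h$ of
\begin{gather*}
 \mathsf h_0=(\kappa-1)\tr\mathsf S[\mathsf R,\mathsf K],\qquad
 \mathsf h_2-\mathsf h_1\tr\mathsf S^2=(\kappa-1)\tr\mathsf S^2[\mathsf R,\mathsf K],\\
 \mathsf h_1-\mathsf h_2\tr\mathsf T^2=(\kappa-1)\tr\mathsf T^2[\mathsf R^\sharp,\mathsf L].
\end{gather*}
By \eqref{e:series}, $\mathsf h$ is analytic on all of $\D$. If $uv=0$, then $\mathsf S$ or $\mathsf T$ vanishes identically, so $\mathsf R=\mathsf R^\sharp=1$ and $\mathsf h=0$.

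The upper left block of \eqref{e:wood} gives
\begin{equation}\label{e:TrG}
 \E\Tr G-p/F_p=p(2h_0+h_1+h_2)/F_p .
\end{equation}
The right side is $\Oe(1)$ and converges off $\R$ to a function $\chi$ analytic on $\D$. Let $f\ge0$ be smooth, compactly supported in $\D\cap\R$, and equal to one near $\rho$. Choose an extension $\tilde f\in C_c^\infty(\D)$ such that $\bar\partial\tilde f$ vanishes to high order on $\R$. Analytic functions integrate to zero against $\bar\partial\tilde f$. The Helffer--Sj\"ostrand formula and dominated convergence therefore give
\[
 \E\Tr f(H^\circ)=-\frac1\pi\int_\D\bar\partial\tilde f\,\bigl(\E\Tr G-p/F_p-\chi\bigr)\,d^2z\longrightarrow0 .
\]
After shrinking $\D$, the matrix $H^\circ$ has no eigenvalue in $\D$ with high probability. On this event $G$ and $\cG$ are analytic on $\D$, so Lemma~\ref{l:real} is available. With \eqref{e:conc} and \eqref{e:TrG}, it gives
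\begin{equation}\label{e:TrG2}
 \Tr G=p/F_p+\OP(1)\qquad\text{uniformly near }\rho .
\end{equation}

\medskip\noindent\textbf{Step 5: entries of $\cG$.}
By \eqref{e:conc} and \eqref{e:h}, the right side of \eqref{e:SD} is $-\cG$ plus a matrix whose norm has expectation $\Oe(1/p)$. For a smooth scalar or matrix function $M$ of $O$, the identity $\sum_X\E\,\partial_X(X\cG M)=0$ thus becomes
\begin{equation}\label{e:master}
 \E[\cG M]=\frac1p\sum_X\E[X\cG\,\partial_XM]+\Oe\bigl(p^{-1}\sup\|M\|\bigr).
\end{equation}
Taking $M=1$ and using \eqref{e:conc}, we obtain, for deterministic unit vectors,
\begin{equation}\label{e:iso}
 \|\E\cG\|=\Oe(1/p),\qquad\|y^*\cG y'\|_{L^4}=\Oe(p^{-1/2}).
\end{equation}
In Steps~6 and~7 we prove that $\E|Y_{ij}(z)|=\Oe(\varepsilon_{ij})$ and that, for a suitable coupling,
\begin{equation}\label{e:Ygoal}
 Y_{ij}(\rho)=(1-uv)^{-1/2}(Y_p^{\mathrm g})_{ij}+\oP(\varepsilon_{ij})+\mathbf 1_{\{kl>0\}}\OP(1/p).
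\end{equation}

\medskip\noindent\textbf{Step 6: the case $uv>0$.}
Here every $\varepsilon_{ij}$ is of order $p^{-1/2}$, so the moment bound is \eqref{e:iso}. Fix $\eta$, let $z,z'\in\{\rho\pm\ii\eta\}$, and write $\cG'=\cG(z')$. Apply \eqref{e:master} at $z'$ with $M=\Pi_i\cG$. By \eqref{e:cas} and \eqref{e:dG},
\[
 \E\,\cG'\Pi_i\cG=\sum_j\Pi_j\,\E\bigl[\tr_j(\cG'\Pi_i\cG)\,\cO\cG-\tr_j(\cG'\Pi_i\cG\cO)\,\cG\bigr]+\mathrm O(1/p).
\]
Since $\cO\cG=I+\cS\cG$, the estimates \eqref{e:conc} and \eqref{e:iso} show that, in $L^2$,
\begin{equation}\label{e:two}
 J^*\cG'\Pi_i\cG J\to\sum_j\gamma_{ij}(z,z')\,J^*\Pi_jJ,\qquad\gamma_{ij}(z,z')=\lim\E\tr_j(\cG'\Pi_i\cG).
\end{equation}
By Step~2 the $\gamma_{ij}$ extend continuously to $(\rho,\rho)$. There, by \eqref{e:series},
\[
 \gamma_{11}=\|\mathsf K\|_2^2=\frac v{1-uv},\qquad\gamma_{12}=\gamma_{21}=\|\mathsf R\|_2^2=\frac1{1-uv},\qquad\gamma_{22}=\|\mathsf L\|_2^2=\frac u{1-uv}.
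\]

Let $Q$ be Hermitian over $\F$, with blocks $Q_{ij}$, and put $\cQ=JQJ^*$. The variable $\Phi=\frac{\sqrt p}2\sum_{z'}\Tr\cQ\cG'$ is real and bounded in $L^1$. We have
\[
 \partial_X\Tr\cQ\cG'=\Tr X\mathcal M,\qquad\mathcal M=\cG'\cQ\cG'\cO-\cO\cG'\cQ\cG'.
\]
In the real case $\mathcal M$ is antisymmetric. So in both cases $\sum_X\Tr(X\mathcal M)X=-\kappa\sum_i\Pi_i\mathcal M\Pi_i$. Now \eqref{e:master} with $M=e^{\ii t\Phi}$ gives
\[
 \E\bigl[\sqrt p\,\Tr(\cQ\cG)e^{\ii t\Phi}\bigr]
 =-\frac{\ii t\kappa}2\sum_{z'}\sum_i\E\bigl[\Tr(\cQ\Pi_i\mathcal M\Pi_i\cG)e^{\ii t\Phi}\bigr]+o(1).
\]
The first term of $\mathcal M$ contributes $o(1)$, because $J^*\Pi_i\cG'J\to0$. For the second, use $J^*\Pi_i\cO\cG'J\to J^*\Pi_iJ$ and \eqref{e:two}. Averaging over $z$, we obtain \eqref{e:stein} with variance $\frac\kappa4\sum_{z,z'}\sum_{i,j}\gamma_{ij}(z,z')\|Q_{ij}\|_\HS^2$.

By Lemma~\ref{l:real}, $\sqrt p\,\Tr QY(\rho)$ converges to a centered Gaussian variable with variance
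\[
 \frac\kappa{1-uv}\bigl(v\|Q_{11}\|_\HS^2+2\|Q_{12}\|_\HS^2+u\|Q_{22}\|_\HS^2\bigr).
\]
By Lindeberg's theorem, $\sqrt{p/(1-uv)}\,\Tr QY_p^{\mathrm g}$ has the same limit. Then (F5) gives \eqref{e:Ygoal}.

\medskip\noindent\textbf{Step 7: the case $uv=0$.}
Now $r_ps_p=o(p^2)$. We compare $Y$ with
\[
 Y^0=\begin{pmatrix}\mathbf a^*\tT\mathbf a&\mathbf a^*O\mathbf b\\ \mathbf b^*O^*\mathbf a&\mathbf b^*O^*SO\mathbf b\end{pmatrix}.
\]
This matrix is centered, and $\E|Y^0_{ij}|^2\le C\varepsilon_{ij}^2$ by (F2). We claim that $\|(Y-Y^0)_{ij}\|_{L^2}/\varepsilon_{ij}$ is $\Oe(1)$ and tends to zero at each nonreal $z$. Let $a,a'$ be columns of $\mathbf a$, and let $b$ be a column of $\mathbf b$.

\emph{Means.} By \eqref{e:iso} they are $\Oe(1/p)$, which suffices when $\varepsilon_{ij}\asymp p^{-1/2}$. By the mirror symmetry, the only remaining case is $a^*Ka'$ with $v=0$. Then $ph_1\to0$ by Step~4. Moreover
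\[
 |a^*[R,K]a'|\le\Oe(1)\bigl(\|\tT a'\|+\|\tT^*a\|\bigr)\to0
\]
in $L^2$. So \eqref{e:EK} gives $\E a^*Ka'=o(1/p)$.

\emph{Variances in the diagonal blocks.} Along $O\mapsto e^{tX}O$, formula \eqref{e:dG} gives
\[
 \partial_X(K-\tT)=(R^\sharp-I)XK+X(K-\tT)-KX(R-I)-(K-\tT)X .
\]
Use $R^\sharp-I=\tT SR^\sharp$, $K=R^\sharp\tT$ and $K-\tT=R^\sharp\tT S\tT$. The first two terms then contribute at most
\[
 \Oe(1)\bigl(\|S^*\tT^*a\|\,\|\tT a'\|+\|\tT S\tT a'\|\bigr)
\]
to the gradient of $a^*(K-\tT)a'$. The last two terms obey the same bound with $(a,z)$ and $(a',\bar z)$ exchanged. We apply (F2) with $q=3$ to the squares of the two summands. The rotated matrices are $T,T^*,T^*T$. The others are $aa^*,SS^*,a'a'^*$ for the first summand, and $a'a'^*,S^*,S$ for the second. Since $\Tr S=\Tr T=0$, both expectations are at most $Cp^{-3}\|S\|_\HS^2\|T\|_\HS^4$. By (F1) and \eqref{e:HS},
\[
 \Var\bigl(a^*(K-\tT)a'\bigr)=\Oe\Bigl(\frac{s_p}{p^2}\cdot\frac{r_ps_p}{p^2}\Bigr),
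\]
as required. The other diagonal block follows by the mirror symmetry.

\emph{Variances in the off-diagonal blocks.} By symmetry we may assume $u=0$. We have
\[
 \partial_X(R^\sharp O-O)=\tT SR^\sharp XR^\sharp O+XKSO-KXRSO .
\]
The gradient of $a^*(R^\sharp O-O)b$ is thus at most $\Oe(1)(\|S^*\tT^*a\|+\|SOb\|)$. By (F1) and (F2) the variance is $\Oe(r_p/p^2)$, and $r_p=o(p)$. This proves the claim.

The moment bound on $Y$ follows, and Lemma~\ref{l:real} gives $(Y-Y^0)_{ij}(\rho)=\oP(\varepsilon_{ij})$.

\emph{The law of $Y^0(\rho)$.} Put $O_{11}=\mathbf a^*O\mathbf b$ and write the polar decompositions
\[
 (I-\mathbf{bb}^*)O^*\mathbf a=U_1(I-O_{11}O_{11}^*)^{1/2},\qquad(I-\mathbf{aa}^*)O\mathbf b=U_2(I-O_{11}^*O_{11})^{1/2}.
\]
Multiply $O$ on the left and on the right by independent Haar rotations fixing $\mathbf a$ and $\mathbf b$, respectively. This preserves the law of $O$, fixes $O_{11}$, and rotates $U_1$ and $U_2$ independently. Hence $O_{11},U_1,U_2$ are independent, and $U_1,U_2$ may be realized as the polar factors of $(I-\mathbf{bb}^*)\Gamma_1$ and $(I-\mathbf{aa}^*)\Gamma_2$. Likewise $O\mathbf b$ has the law of the polar factor of a Gaussian matrix, so we may take $\sqrt p\,O_{11}=\Gamma_0+\oP(1)$.

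We have $T(\rho)\mathbf b=t_0\mathbf b$ for a bounded scalar $t_0$. By the law of large numbers,
\[
 \mathbf a^*\tT\mathbf a=t_0O_{11}O_{11}^*+(I+\oP(1))\,p^{-1}\Gamma_1^*\bigl(T-t_0\mathbf{bb}^*\bigr)\Gamma_1\,(I+\oP(1)).
\]
The terms containing $t_0$ are $\OP(1/p)$, and are absent if $l=0$. The other diagonal block is treated in the same way. This proves \eqref{e:Ygoal}.

\medskip\noindent\textbf{Step 8: conclusion.}
By Lemma~\ref{l:real}, $\sup|Y_{ij}|=\OP(\varepsilon_{ij})$ near $\rho$. In view of \eqref{e:UGU}, Lemma~\ref{l:red} applies with $\cY=F_pY$, with $x_i=\rho_{p,i}$, and with $\Omega_i$ given by \eqref{e:der}. Its error $\OP(\epsilon^2)$ is always $\OP(1/p)$, and is $\oP(\varepsilon_{ij})$ if $kl=0$. Together with \eqref{e:Ygoal} and \eqref{e:W}, this gives (i).

The first block row of \eqref{e:wood} gives $GU=P\omega^{-1}+(I\ \ 0)\cD\cG J\omega^{-1}$. By \eqref{e:iso}, the $\ell^4$ norm of each column of the last matrix has expectation $\Oe(p^{-1/4})$. By Lemma~\ref{l:real} it is $\OP(p^{-1/4})$, uniformly near $\rho$. The formula for $Ve_i$ in Lemma~\ref{l:red} now gives (ii).

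On a small circle around $\rho$, both $(z-H)^{-1}$ and $G$ are bounded with high probability, and their difference has rank at most $m$. So $\Tr[(I-VV^*)(z-H)^{-1}]-\Tr G$ is bounded on the circle, and hence inside it by analyticity. With \eqref{e:TrG2}, this gives (iii).\qed

\section{Proof of Proposition~\ref{p:sample}}\label{a:sample}

Let $x=\psi(\lambda)$. On a small disc $\D$ centered at $x$, let $\omega_p$ be the local inverse of $\psi_p$ and $\omega$ its limit. Then $\omega(x)=\lambda$ and $\omega'(x)=1/d$, and $\omega_p$ preserves the sign of the imaginary part. In this appendix we redefine
\[
 G=(z-n^{-1}Z^*\Sigma_0Z)^{-1},\quad K=n^{-1}ZGZ^*,\quad R=I+\Sigma_0K,\quad R^\sharp=I+K\Sigma_0,\quad L=R\Sigma_0 .
\]

\medskip\noindent\textbf{Step 1: removing one observation.}
Let $\xi_j$ be the $j$-th column of $Z$, and let $\E_j$ be the expectation over it. A subscript $j$ on a matrix means that this column has been deleted. The Schur complement formula gives $G_{jj}=1/D_j$, where $D_j=z-n^{-1}\xi_j^*L_j\xi_j$. It also gives $ZGe_j=R_j^\sharp\xi_j/D_j$ and $e_j^*GZ^*=\xi_j^*R_j/D_j$, and
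\begin{equation}\label{e:cav}
 K=K_j+\frac{R_j^\sharp\xi_j\xi_j^*R_j}{nD_j},\qquad K=\frac1n\sum_j\frac{\xi_j\xi_j^*R_j}{D_j}.
\end{equation}
We have $\Im D_j/\Im z\ge1$. By the singular value decomposition of $\Sigma_0^{1/2}Z$, both $\|L\|$ and $\|n^{-1/2}\Sigma_0ZG\|$ are $\Oe(1)$. For a deterministic unit vector $y$, it follows that $\|Ry\|\le\Oe(1)(1+n^{-1/2}\|Z^*y\|)$, which is $\Oe(1)$ in $L^4$. These bounds also hold after a column is deleted.

For deterministic matrices $M,M'$, assumption (A2) gives
\begin{equation}\label{e:quad}
\begin{split}
 &\E(\xi_1^*M\xi_1-\Tr M)(\xi_1^*M'\xi_1-\Tr M')\\
 &\qquad=\Tr MM'+(\kappa-1)\Tr MM'^\top+\kappa_4\sum_qM_{qq}M'_{qq}.
\end{split}
\end{equation}
The variables $|y^*\xi_1|^4$, over all unit vectors $y$ and all $p$, are uniformly integrable. To see this, split each entry into a bounded centered part and a centered part that is small in $L^4$. The resulting linear forms are bounded in $L^8$ and small in $L^4$, respectively.

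\medskip\noindent\textbf{Step 2: the denominators.}
Let $M$ be deterministic with $\|M\|=\Oe(1)$. By \eqref{e:cav},
\[
 \Tr(L-L_j)M=\frac{n^{-1}\xi_j^*L_jML_j\xi_j}{D_j}.
\]
This is $\Oe(1)$, since $L-L_j$ has rank at most one. By \eqref{e:quad}, the numerator and the denominator have conditional variances $\Oe(1/n)$. Their conditional means are $\Oe(1)$, and $|D_j|,|\E_jD_j|\ge\eta$. So the ratio also has conditional variance $\Oe(1/n)$. The Efron--Stein inequality yields $\Var\Tr LM=\Oe(1)$.

Put $D=\E D_1$ and $\Delta=D_1-D$. We obtain
\begin{equation}\label{e:Delta}
 \|\Delta\|_{L^2}=\Oe(n^{-1/2}),\qquad\|\E_1\Delta\|_{L^2}=\Oe(n^{-1}),\qquad
 \frac1{D_1}=\frac1D-\frac\Delta{D^2}+\frac{\Delta^2}{D^2D_1}.
\end{equation}
Thus $1/D_1$ has mean $1/D+\Oe(1/n)$. Both $1/D_1$ and $n^{-1}\xi_1^*L_1M\xi_1$ have variance $\Oe(1/n)$. The second identity in \eqref{e:cav} now gives
\[
 D\,\E\Tr K\Sigma_0M=\E\Tr LM+\Oe(1).
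\]
Choose $M=\Sigma_0(D-\Sigma_0)^{-1}$ and use $L=\Sigma_0+\Sigma_0K\Sigma_0$. This gives $\E\Tr K\Sigma_0^2=\Tr\Sigma_0M+\Oe(1)$. Since $z-D=n^{-1}\E\Tr L+\Oe(1/n)$, we conclude that $\psi_p(D)=z+\Oe(1/n)$.

A point of the upper half-plane has at most one preimage under $\psi_p$ in that half-plane. Indeed, if $\Im y>0$ and $\Im\psi_p(y)>0$, then $n^{-1}\Tr\Sigma_0^2|y-\Sigma_0|^{-2}<1$. For two such points, the divided difference $1-n^{-1}\Tr\Sigma_0^2(y-\Sigma_0)^{-1}(y'-\Sigma_0)^{-1}$ is nonzero by the Cauchy--Schwarz inequality.

After shrinking $\D$, it follows that $D=\omega_p(z+\Oe(1/n))$ for $\eta\ge n^{-\epsilon}$, with $\epsilon$ small. Hence
\begin{equation}\label{e:D}
 D=\omega_p(z)+\Oe(1/n).
\end{equation}
For smaller $\eta$ this bound follows from $D=\Oe(1)$.

\medskip\noindent\textbf{Step 3: bilinear forms.}
Let $y,y'$ be deterministic unit vectors. By \eqref{e:cav}, $y^*(K-K_j)y'$ is a product of two linear forms in $\xi_j$, divided by $nD_j$. Its $L^2$ norm is $\Oe(1/n)$, so $\Var(y^*Ky')=\Oe(1/n)$ by the Efron--Stein inequality. By \eqref{e:cav} and \eqref{e:Delta}, we also have $D\,\E K=I+\Sigma_0\E K+\Oe(n^{-1/2})$. Since $\Sigma_0V=0$, we get
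\begin{equation}\label{e:KV}
 \|y^*(KV-V/\omega_p)\|_{L^2}=\Oe(n^{-1/2}),\qquad\|y^*(RV-V)\|_{L^2}=\Oe(n^{-1/2}).
\end{equation}
The same holds for $K_1$ and $R_1$.

Now fix $\eta$, let $z,z'\in\{x\pm\ii\eta\}$, and let a prime on a matrix or on $D_j$ denote evaluation at $z'$. We claim that, in $L^2$,
\begin{equation}\label{e:RR}
 V^*R_1'^\sharp R_1V\to\omega[z,z']\,I_m ,
\end{equation}
where $\omega[z,z']$ is the divided difference. By Step~1,
\[
 \frac1nZG'GZ^*=\frac1n\sum_j\frac{R_j'^\sharp\xi_j\xi_j^*R_j}{D_j'D_j}.
\]
The left side is minus the divided difference of $K$. Compress by $V$ and take expectations. By \eqref{e:KV}, and Cauchy's formula if $z=z'$, the left side tends to $\omega[z,z']I_m/(\omega(z)\omega(z'))$. By \eqref{e:Delta} and \eqref{e:D}, this proves \eqref{e:RR} for the means.

For the variances, write $(R-R_j)y=\zeta_j\,\xi_j^*R_jy$, where
\[
 \zeta_j=L_j\xi_j/(nD_j)=n^{-1}\Sigma_0ZGe_j,\qquad\|\zeta_j\|=\mathrm O(n^{-1/2}).
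\]
Deleting column $j$ changes an entry of $V^*R'^\sharp RV$ by two cross terms and one quadratic term. Use the first expression for $\zeta_j$ in the cross terms, and the norm bound in the quadratic term. Each of the three is then at most $C/n$ times a product of two linear forms in $\xi_j$, and has $L^2$ norm $\mathrm O(1/n)$. The Efron--Stein inequality completes the proof of \eqref{e:RR}.

\medskip\noindent\textbf{Step 4: the Gaussian limit at nonreal points.}
Put $\cQ=VQV^*$. Passing to a subsequence, assume that $\sum_q\cQ_{qq}^2\to\varrho$. Let
\[
 f(z)=\sqrt n\,\bigl(\Tr\cQ K-\Tr Q/\omega_p(z)\bigr),\qquad\Phi=\tfrac12\sum_{z'}f(z'),
\]
and define $\Phi_1$ with $K_1$ in place of $K$. Both $\Phi$ and $\Phi_1$ are real and bounded in $L^2$. Set
\[
 \Xi=\xi_1^*R_1\cQ\xi_1,\qquad\Psi=\frac\Xi{D_1}-\frac{\Tr Q}D,\qquad
 \Upsilon=\frac12\sum_{z'}\frac{\xi_1^*R_1'\cQ R_1'^\sharp\xi_1}{D_1'} .
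\]
By \eqref{e:cav}, \eqref{e:D} and exchangeability,
\[
 \Phi-\Phi_1=n^{-1/2}\Upsilon,\qquad\E[f(z)e^{\ii t\Phi}]=\sqrt n\,\E[\Psi e^{\ii t\Phi}]+o(1).
\]
The variable $\Upsilon$ is bounded in $L^2$. The variables $|\Xi|^2$ and $|\Psi|^2$ are uniformly integrable by Step~1, because $\|R_1V\|$ is bounded in $L^4$ and $R_1$ is independent of $\xi_1$.

We first show that $\E|\E_1\Psi|=o(n^{-1/2})$. Since $\cQ\Sigma_0=0$, we have $\E_1\Xi=\Tr Q$. So \eqref{e:Delta} gives
\[
 \E_1\Psi=-D^{-2}\E_1[\Xi\Delta]+D^{-2}\E_1[\Xi\Delta^2/D_1].
\]
The first term is $\mathrm O(1/n)$ in $L^1$, by \eqref{e:Delta} and by \eqref{e:quad}, because $R_1\cQ$ has rank at most $m$ and $L_1$ is bounded. The $L^1$ norm of the second is at most $C\|\Delta\|_{L^2}\|\Xi\Delta/D_1\|_{L^2}$. This is $o(n^{-1/2})$ by uniform integrability, since $\Delta/D_1=1-D/D_1$ is bounded and tends to zero in probability.

We may therefore replace $e^{\ii t\Phi}$ by $e^{\ii t\Phi}-e^{\ii t\Phi_1}$, and obtain
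\[
 \sqrt n\,\E[\Psi e^{\ii t\Phi}]=\ii t\,\E[\Psi\Upsilon e^{\ii t\Phi_1}]+o(1).
\]
Indeed, the Taylor remainder is at most $C\|\Upsilon\|_{L^2}\|\Psi\min(1,n^{-1/2}|\Upsilon|)\|_{L^2}$, which tends to zero. Uniform integrability also lets us replace $D_1,D$ by $\omega(z)$, and $D_1'$ by $\omega(z')$.

It remains to apply \eqref{e:quad} to $M=R_1\cQ$ and $M'=R_1'\cQ R_1'^\sharp$. In the real case $M'$ is symmetric, so the first two terms sum to $\kappa\Tr MM'$ in both cases. Since $V^*R_1'=V^*$, \eqref{e:RR} gives
\[
 \Tr MM'=\Tr\bigl(Q^2V^*R_1'^\sharp R_1V\bigr)\to\omega[z,z']\Tr Q^2 .
\]
The sum $\sum_qM_{qq}M'_{qq}$ is a fixed linear combination of sums $\sum_q\overline{y_0(q)}y_1(q)y_2(q)\overline{y_3(q)}$. Here $y_0$ is a column of $V$, and $y_1,y_2,y_3$ are columns of $R_1V$ evaluated at $x\pm\ii\eta$. Replacing $y_1$ by the corresponding column $\hat y_1$ of $V$ costs at most
\[
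 \Bigl(\sum_q|y_0(q)|^2\,|y_1(q)-\hat y_1(q)|^2\Bigr)^{1/2}\|y_2\|\,\|y_3\|.
\]
This tends to zero in $L^1$ by \eqref{e:KV}. Treating $y_2$ and $y_3$ in the same way gives $\sum_qM_{qq}M'_{qq}\to\varrho$ in $L^1$. Thus $\Phi$ satisfies \eqref{e:stein} with variance
\[
 \varsigma_\eta=\frac14\sum_{z,z'}\frac{\kappa\,\omega[z,z']\Tr Q^2+\kappa_4\varrho}{\omega(z)\omega(z')}
 \ \xrightarrow[\eta\to0]{}\ \varsigma=\frac{\kappa d^{-1}\Tr Q^2+\kappa_4\varrho}{\lambda^2}.
\]

\medskip\noindent\textbf{Step 5: conclusion.}
By (F4), $K$ is analytic near $x$ with high probability. Lemma~\ref{l:real} and \eqref{e:KV} give $V^*KV-\omega_p^{-1}I=\OP(n^{-1/2})$ uniformly near $x$, and $f(x)\law\mathcal N(0,\varsigma)$.

The nonzero sample eigenvalues are those of
\[
 n^{-1}Z^*\Sigma Z=n^{-1}Z^*\Sigma_0Z+U(V^*\Sigma V)U^*,\qquad U=n^{-1/2}Z^*V .
\]
Here $\|U\|=\OP(1)$ and $U^*GU=V^*KV$. Apply Lemma~\ref{l:red} in a basis that diagonalizes $V^*\Sigma V$, with $\omega^{(i)}=\omega_p$ and $\epsilon_{ij}=n^{-1/2}$, and then return to the basis $V$. This gives the stated representation, with
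\[
 N_p'=d\lambda^2\sqrt n\,\bigl(V^*K(x)V-\omega_p(x)^{-1}I\bigr)+\oP(1).
\]
So $\Tr QN_p'\law\mathcal N(0,d^2\lambda^4\varsigma)$ along the chosen subsequence. Every subsequence contains one of this kind, and \eqref{e:cf} follows.\qed

\end{document}
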